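# Symmetric Cone Formulations of Stochastic Programs in Fixed Dimension Can Require Rank Nearly Linear in the Number of Scenarios

Claude

*Autonomous unpublished manuscript*

**Abstract** The iteration bounds of interior-point methods based on Jordan-Hilbert algebras depend on the rank of the underlying symmetric cone, and not on its dimension. The usual formulation of a two-stage problem with $K$ scenarios has rank of order $K$. We show that, in the worst case, no reformulation does much better. For every $\eta\in(0,1)$ we give a two-stage problem with one second-order cone and one linking equation per scenario, whose number of first-stage variables depends only on $\eta$. With probability tending to one as $K\to\infty$, every symmetric cone formulation of its sample average recourse function has rank greater than $K^{1-\eta}$. Semidefinite blocks and infinite-dimensional spin factors are both allowed. For all large $K$ we also obtain explicit polytopes, with at most $K$ facets and dimension bounded in terms of $\eta$, whose semidefinite extension complexity exceeds $K^{1-\eta}$. Parameter counting gives only the order $K^{1/4}$.

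**Keywords** Jordan-Hilbert algebras · Stochastic programming · Second-order cone programming · Semidefinite extension complexity · Sums of squares · Interior-point methods

**Mathematics Subject Classification** 17C65 · 52B11 · 90C15 · 90C22 · 90C25 · 90C51

## 1 Introduction

Interior-point methods for symmetric cones carry over to Hilbert spaces with no change in their iteration bounds (see [1, 2]). This is of particular interest in stochastic programming, where models are large because they have many scenarios. One may hope to store the scenarios in the dimension of the cone, which costs no iterations, rather than in its rank. In this paper we show that this cannot be done in general, even when the number of first-stage variables is fixed.

For a real Hilbert space $\mathcal H\ne\{0\}$, the *spin factor* $\mathbb R\times\mathcal H$, with its natural inner product $\bullet$, contains the second-order cone

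$$\mathcal K_{\mathcal H}:=\{(y_0,\bar y):\ y_0\ge\|\bar y\|\}. \tag{1}$$

By a *symmetric cone* we mean a finite product of cones of type (1) and finite-dimensional symmetric cones. These are the cones of squares of the unital Jordan-Hilbert algebras of finite rank (see [2, 3]). The *rank* is additive over products. It is one for a half-line, two for (1), and $\nu$ for a cone of positive semidefinite matrices of order $\nu$.

Alzalg [1] studies two-stage problems whose expected second-stage cost has the form

$$\rho(x)=\sum_{k=1}^K\rho^{(k)}(x),\qquad \rho^{(k)}(x)=\min\big\{d^{(k)}\bullet y:\ \mathcal W^{(k)}y=h^{(k)}-\mathcal T^{(k)}x,\ y\in\hat{\mathcal K}\big\}. \tag{2}$$

Here $\hat{\mathcal K}$ is a product of $r_2$ cones of type (1), and the first stage has $r_1$ such cones. His short-step bound is $O(\sqrt{r_1+Kr_2}\,\ln(\mu^0/\epsilon))$ iterations. The Hilbert spaces are absent from this bound, but $K$ is present. We ask whether a different formulation could remove it.

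A *formulation of rank $r$* of a set $\mathcal C$ in a finite-dimensional space is a description

$$\mathcal C=\{x:\ (x,y)\in\mathcal L\ \text{ for some }y\in\mathcal K\}, \tag{3}$$

where $\mathcal K$ is a symmetric cone of rank $r$ and $\mathcal L$ is an affine subspace. We do not require $\mathcal L$ to be closed, so free auxiliary variables are covered. Let $\operatorname{rk}(\mathcal C)$ be the least rank of a formulation, or $\infty$ if there is none. This number does not increase under affine images and affine sections. It is a lower bound for both the linear and the semidefinite extension complexity of $\mathcal C$.

Our main result is Theorem 1. For each $\eta\in(0,1)$ it has the following consequences, in dimension $O(\eta^{-40})$ and for all sufficiently large $K$.

- There is an explicit polytope with at most $K$ facets and $\operatorname{rk}>K^{1-\eta}$ (Theorem 2).
- There is a fixed two-stage problem with $r_2=1$ such that, with high probability, the epigraph of its recourse function averaged over $K$ samples has $\operatorname{rk}>K^{1-\eta}$. This remains true for approximations with error $K^{-2}$ on the unit ball (Theorem 3).
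- The same bound holds for the maximum of the distances to $K$ suitably chosen points, an objective of the type used in multi-criteria design (Theorem 4).

Rank $O(K)$ suffices in each case.

We review the closest earlier results in order of appearance. In 1991, Yannakakis [4] related linear formulations to matrix factorizations. In 2001, Ben-Tal and Nemirovski [5] showed that reformulation can save a great deal: a regular $K$-gon needs only $O(\log K)$ inequalities. In 2013, the factorization theorem was extended to general cones [6]. In 2015, parameter counting gave semidefinite lower bounds of order $K^{1/4}$ for generic polytopes of fixed dimension [7], and of order $(K/\log K)^{1/4}$ for certain integral polygons [8]. Also in 2015, Lee, Raghavendra and Steurer [9] obtained superpolynomial semidefinite bounds in growing dimension. Between 2018 and 2021, several convex sets were shown to have no finite semidefinite formulation [10, 11] or no finite second-order cone formulation [12, 13]. In 2022, Kwan, Sauermann and Zhao [14] proved the bound $K^{1-o(1)}$ for *linear* formulations in dimension $K^{o(1)}$. Recent exponential bounds in growing dimension appear in [15].

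It is also proved in [14] that random polytopes inscribed in a sphere of fixed dimension have linear formulations of size $O(\sqrt K)$. The authors tentatively conjecture this for all polytopes of fixed dimension. Theorem 2 shows that the conjectured bound fails even when all symmetric cones are allowed.

Parameter counting does not apply here, because a spin factor has rank two and holds arbitrarily many parameters. Our proof instead makes both factors of a hypothetical factorization smooth, and then shows that smooth factors force a sum-of-squares representation. The use of sums of squares as an obstruction comes from [9], and its local form, by Taylor expansion, comes from Scheiderer [10] and Fawzi [11]. In [10, 11] the smoothness is supplied by real algebraic geometry, without bounds. What we add is two averaging arguments that give quantitative smoothness once the rank is below $K^{1-\eta}$, together with a form of the obstruction whose constants do not depend on the algebra.

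Section 2 sets up a matrix model for symmetric cones, and Section 3 states the assumptions and the main theorem. Sections 4 and 5 contain the two smoothing steps. Section 6 proves the obstruction. Section 7 completes the proof of the main theorem, and Section 8 applies it to stochastic programs. We conclude in Section 9. Appendix A proves the factorization lemma, and Appendix B contains two probabilistic estimates.

## 2 Jordan-algebraic setting

This section places all symmetric cones in one matrix framework in which the trace of the identity measures rank.

Let $\mathcal M$ be the algebra of complex block-diagonal matrices with given block sizes. A *matrix model* is a real subspace $\mathcal J\subseteq\mathcal M$ that is a direct sum of blocks of two kinds.

- A *full block* consists of all Hermitian matrices of its size. It carries the usual trace.
- A *spin block* consists of the matrices $y_0I+\sum_iy_i\Gamma_i$ with real coefficients, where the $\Gamma_i$ are pairwise anticommuting traceless Hermitian matrices with $\Gamma_i^2=I$. Its trace is rescaled so that its identity has trace two.

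The sum $\tau$ of these traces is a trace on all of $\mathcal M$. We call $r:=\tau(I)$ the *rank* of the model, and we write $\mathcal J_+$ for the set of positive semidefinite members of $\mathcal J$. The space $\mathcal J$ is a Euclidean Jordan algebra. In particular, it is closed under $(Z,W)\mapsto ZWZ$ and under applying a real function to an element.

For $Z\in\mathcal M$, let $\|Z\|_a:=\tau((Z^*Z)^{a/2})^{1/a}$, and let $\|Z\|_\infty$ be the operator norm. These norms satisfy Hölder's inequality. An element of a spin block has the eigenvalues $y_0\pm\|\bar y\|$, each of $\tau$-weight one. Thus, for $Z\in\mathcal J$, the number $\|Z\|_a$ is the $\ell_a$-norm of a list of $r$ eigenvalues, and

$$\|Z\|_\infty\le\|Z\|_a\le\|Z\|_1\qquad(Z\in\mathcal J,\ a\ge1). \tag{4}$$

The following version of the factorization theorem of [4, 6] is proved in Appendix A.

**Lemma 1** *Suppose that $\mathcal C\subseteq\mathbb R^K_+$ has a formulation of rank $r_0$, and let $v_1,\dots,v_J\in\mathcal C$. Then there are a matrix model of rank at most $9r_0+1$ and elements $A_1,\dots,A_K,B_1,\dots,B_J\in\mathcal J_+$ such that $\tau(A_kB_j)=(v_j)_k$ for all $j,k$.*

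## 3 Formulation

In this section we choose the parameters, state the main theorem, and put a hypothetical factorization into normal form.

Let $\mathcal P_n$ be the space of real polynomials of degree at most eight in $n$ variables. Let $\mathcal P_n^+$ be the cone of those that are nonnegative on all of $\mathbb R^n$. For a polynomial $g$, let $\|g\|$ be the sum of the absolute values of its coefficients. This norm is submultiplicative, and $|g|\le\|g\|$ on $[-1,1]^n$. Euclidean norms of vectors are written $|\cdot|$.

Fix $\eta\in(0,1)$ and define

$$q:=\Big\lceil\frac2\eta\Big\rceil,\quad p:=2\Big\lceil\frac{3500}\eta\Big\rceil,\quad d:=2p+4,\quad \kappa:=\frac{\eta}{4(d+3)},\quad\gamma:=\frac{\kappa}{264(d+3)}, \tag{5}$$

together with $\ell:=\lceil2q/\gamma\rceil$ and $n:=q\ell$. Then $n=O(\eta^{-5})$, and $m:=\dim\mathcal P_n=O(\eta^{-40})$. From now on, implied constants depend only on $\eta$, and $K$ is large in terms of $\eta$.

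We consider points $\xi_1,\dots,\xi_K\in[0,1]^n$, which will be the scenarios, and a set $\mathcal C\subseteq\mathbb R^K$.

**Assumption 1** *If the index tuples $(i_1,\dots,i_q)$ and $(j_1,\dots,j_q)$ are not permutations of each other, then*

$$|\xi_{i_1}+\dots+\xi_{i_q}-\xi_{j_1}-\dots-\xi_{j_q}|\ge K^{-\gamma}.$$

**Assumption 2** *We have $\mathcal C\subseteq\mathbb R_+^K$. For every $g\in\mathcal P_n^+$ with $\|g\|\le1$, there is $v\in\mathcal C$ such that $|v_k-g(\xi_k)|\le K^{-\eta}$ for all $k$.*

**Theorem 1** *There is $K_0(\eta)$ such that, for $K\ge K_0(\eta)$, Assumptions 1 and 2 imply $\operatorname{rk}(\mathcal C)>K^{1-\eta}$.*

Both random and explicit points satisfy Assumption 1.

**Proposition 1** *(i) Independent uniform points in $[0,1]^n$ satisfy Assumption 1 with probability at least $1-2^n/K$.*

*(ii) Let $K$ be large and put $N:=\lfloor K^\gamma\rfloor$. Write each of $k,k^2,\dots,k^q$ with $\ell$ digits in base $N$, and let $\xi_k$ be the vector of these $q\ell$ digits divided by $N$. Then Assumption 1 holds.*

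*Proof* (i) For a fixed pair of tuples, the difference of the two sums contains some $\xi_k$ with a nonzero integer coefficient. Conditioning on the other points, we see that its norm is below $K^{-\gamma}$ with probability at most $(2K^{-\gamma})^n$. There are at most $K^{2q}$ pairs, and $\gamma n\ge2q^2\ge2q+1$.

(ii) Since $\gamma\ell\ge2q$, we have $N^\ell>K^q$ for large $K$, so $\ell$ digits suffice. If two sums are less than $K^{-\gamma}\le1/N$ apart, they are equal. The two index tuples then have the same first $q$ power sums. By Newton's identities they are permutations of each other. ∎

We prove Theorem 1 by contradiction. Until its proof is finished, we suppose that both assumptions hold and that $\operatorname{rk}(\mathcal C)\le K^{1-\eta}$.

**Lemma 2** *There are a matrix model of rank $r\le10K^{1-\eta}\le K$, elements $A_k\in\mathcal J_+$, and a continuous map $g\mapsto B_g$ from $\mathcal P_n^+$ to $\mathcal J_+$, such that*

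$$\sum_kA_k\preceq I,\qquad \tau(B_g)\le3\|g\|,\qquad |K\tau(A_kB_g)-g(\xi_k)|\le2K^{-\eta}\|g\|. \tag{6}$$

*Proof* Cover the compact set $\{g\in\mathcal P_n^+:\|g\|=1\}$ by finitely many open balls of radius $K^{-\eta}$ with centers $g_j$ in this set. Let $(\pi_j)$ be a subordinate partition of unity. Choose $v_j\in\mathcal C$ for $g_j$ as in Assumption 2, and let $A_k',B_j'$ be given by Lemma 1. Put

$$B'_g:=\|g\|\sum_j\pi_j(g/\|g\|)B'_j,$$

with value zero at $g=0$. Then $|\tau(A'_kB'_g)-g(\xi_k)|\le2K^{-\eta}\|g\|$.

Let $S:=\sum_kA'_k$. Taking inverses on the range of $S$, define

$$A_k:=S^{-1/2}A'_kS^{-1/2},\qquad B_g:=K^{-1}S^{1/2}B'_gS^{1/2}.$$

Then $\sum_kA_k$ is a projection and $K\tau(A_kB_g)=\tau(A'_kB'_g)$. Finally, $\tau(B_g)=K^{-1}\sum_k\tau(A'_kB'_g)\le3\|g\|$. ∎

## 4 Smoothing the scenario factor

Here we replace the matrices $A_k$ by a smooth function on a cube in $\mathbb R^d$. This is the only step that uses the gap between $r$ and $K$.

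By (4) and (6), $\sum_k\|A_k\|_\infty\le\sum_k\tau(A_k)\le r$. Hence the set

$$\mathcal I:=\{k:\ \|A_k\|_\infty\le2r/K\}$$

has at least $K/2$ elements. Let $Y$ be a $d\times n$ matrix with independent standard Gaussian entries, and put

$$W(\omega):=\sum_{k\in\mathcal I}e^{-i\omega\cdot Y\xi_k}A_k\qquad(\omega\in\mathbb R^d).$$

**Lemma 3** *We always have $\|W(\omega)\|_\infty\le2$. If $|\omega|\ge K^{2\gamma}$, then $\mathbb E\|W(\omega)\|_\infty=O(K^{-\eta/4})$.*

*Proof* Write $W=W(\omega)$. The matrices $(W+W^*)/2$ and $(W-W^*)/(2i)$ belong to $\mathcal J$ and lie between $-I$ and $I$. This gives the first claim. By (4), it also gives $\|W\|_\infty\le2\|W\|_{2q}$.

Expanding $(W^*W)^q$, we find

$$\mathbb E\|W\|_{2q}^{2q}=\sum_{\mathbf i,\mathbf j\in\mathcal I^q}\tau(A_{i_1}A_{j_1}\cdots A_{i_q}A_{j_q})\exp\Big(-\frac{|\omega|^2}2\Big|\sum_{l=1}^q(\xi_{i_l}-\xi_{j_l})\Big|^2\Big).$$

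By Assumption 1, the pairs that are not permutations of each other contribute at most $rK^{2q}\exp(-K^{2\gamma}/2)$ in absolute value. For large $K$ this is below $r(r/K)^q$.

The remaining pairs contribute exactly $\mathbb E\|\sum_{k\in\mathcal I}e^{i\vartheta_k}A_k\|_{2q}^{2q}$, where the $\vartheta_k$ are independent and uniform on $[0,2\pi]$. We have $\sum_{k\in\mathcal I}A_k^2\preceq(2r/K)I$. The variables $\cos\vartheta_k$ are symmetric and bounded by one, so we may condition on their absolute values and apply the noncommutative Khintchine inequality (Lemma 5). This yields

$$\mathbb E\Big\|\sum_{k\in\mathcal I}\cos\vartheta_k\,A_k\Big\|_{2q}^{2q}=O\big(r(r/K)^q\big),$$

and the same holds for the sines. Therefore $\mathbb E\|W\|_\infty=O(r^{1/(2q)}(r/K)^{1/2})=O(K^{\eta/4-\eta/2})$. ∎

Set

$$\delta:=K^{-\kappa},\qquad H:=K^{2\gamma(d+3)}=K^{\kappa/132}. \tag{7}$$

**Proposition 2** *There are a $C^3$ map $\mathcal A:[-1,1]^d\to\mathcal J_+$ and a continuous map $f\mapsto B^f$ from $\mathcal P_d^+$ to $\mathcal J_+$ such that*

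$$\|\partial^\alpha\mathcal A(z)\|_\infty\le1\ \ (|\alpha|\le3),\qquad \tau(B^f)\le M\|f\|,\qquad|\tau(\mathcal A(z)B^f)-f(z)|\le\varepsilon\|f\|, \tag{8}$$

*where $1\le M=O(H^9)$ and $\varepsilon=O(\delta H^8)$.*

*Proof* Fix a smooth probability density $\phi$ supported in the unit ball of $\mathbb R^d$, and define

$$\mathcal A_0(z):=\sum_{k\in\mathcal I}\delta^{-d}\phi\big((z-Y\xi_k)/\delta\big)A_k\in\mathcal J_+.$$

Its Fourier transform is $\hat\phi(\delta\omega)W(\omega)$. Thus its derivatives of order at most three are bounded in operator norm by

$$\int_{\mathbb R^d}(1+|\omega|)^3\,|\hat\phi(\delta\omega)|\,\|W(\omega)\|_\infty\,d\omega.$$

Split the integral at $|\omega|=K^{2\gamma}$. By Lemma 3, its expectation is $O(H+K^{-\eta/4}\delta^{-d-3})=O(H)$. By Markov's inequality, we can fix $Y$ such that the integral is $O(H)$ and the entries of $Y$ are $O(1)$.

Next we normalize. Let $B_{\mathbf 1}$ be the factor of the constant polynomial one in Lemma 2, and put $w(z):=\tau(\mathcal A_0(z)B_{\mathbf 1})$. By (6), $K\tau(A_kB_{\mathbf 1})\ge1/2$, so $\int w\ge1/4$. The function $w$ is supported in a ball of radius $O(1)$, and its derivatives of order at most three are $O(H)$. Hence there are constants $c_1,c_2\in(0,1)$ and a point $z_0$ of norm $O(1)$ such that, with $h:=c_2/H$,

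$$w(z_0+hz)\ge c_1\qquad(z\in[-1,1]^d).$$

The derivatives of $z\mapsto w(z_0+hz)$ of orders one to three are $O(1)$. Therefore the map

$$\mathcal A_1(z):=\frac{\mathcal A_0(z_0+hz)}{w(z_0+hz)}$$

and its derivatives of order at most three are bounded by $c_3H$ on the cube, for a constant $c_3$.

Put $z_k:=(Y\xi_k-z_0)/h$. We can write $\mathcal A_1(z)=\sum_{k\in\mathcal I}\sigma_k(z)KA_k$, where $\sigma_k(z)\ge0$, and $\sigma_k(z)=0$ unless $|z-z_k|\le\delta/h$. Note that $\delta/h\le1$ for large $K$. Since $\tau(\mathcal A_1(z)B_{\mathbf 1})=1$, (6) gives $\sum_k\sigma_k(z)=1+O(K^{-\eta})$.

For $f\in\mathcal P_d^+$, let $g(\xi):=f((Y\xi-z_0)/h)$. Then $g\in\mathcal P_n^+$, $\|g\|=O(H^8\|f\|)$, and $g(\xi_k)=f(z_k)$. By (6), and because $K^{-\eta}\le\delta$,

$$\tau(\mathcal A_1(z)B_g)=\sum_k\sigma_k(z)\big(f(z_k)+O(K^{-\eta}\|g\|)\big)=f(z)+O(\delta H^8\|f\|).$$

The maps $\mathcal A:=\mathcal A_1/(c_3H)$ and $B^f:=c_3HB_g$ satisfy (8). ∎

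## 5 Smoothing the decision factor

In this section we smooth the second factor by averaging it over a large family of polynomials that agree on a four-dimensional slice of the cube.

We use the quartic form of Choi and Lam [16],

$$P(u):=u_1^2u_2^2+u_2^2u_3^2+u_3^2u_1^2+u_4^4-4u_1u_2u_3u_4. \tag{9}$$

It is nonnegative on $\mathbb R^4$ and is not a sum of squares of polynomials.

Write $z=(a,b,s)$ with $a,b\in\mathbb R^p$ and $s\in\mathbb R^4$. For a quadruple $Q=(Q_1,\dots,Q_4)$ of real $p\times p$ matrices, let $Q(a,b):=(a^{\mathsf T}Q_lb)_{l=1}^4$. For $t\in\mathbb R^4$, the polynomial

$$f_{Q,t}(a,b,s):=P\big(s-t-Q(a,b)\big)$$

belongs to $\mathcal P_d^+$.

Let $Q$ be random, with a fixed smooth density supported where the absolute values of all its entries sum to at most one. Then $|Q(a,b)|\le1$ for $a,b\in[-1,1]^p$. Let $\chi:\mathbb R^4\to[0,1]$ be continuous and compactly supported, with $\chi(t)=1$ for $|t|\le2$. Define

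$$G(Q,t):=\chi(t)B^{f_{Q,t}},\qquad \mathcal B_{a,b}(t):=\mathbb E_Q\,G\big(Q,\,t-Q(a,b)\big).$$

The map $\mathcal B_{a,b}$ is continuous, has compact support, and takes values in $\mathcal J_+$. Since $f_{Q,t-Q(a,b)}(a,b,s)=P(s-t)$, (8) gives

$$\tau\big(\mathcal A(a,b,s)\,\mathcal B_{a,b}(t)\big)=P(s-t)+O(\varepsilon)\qquad(|s|,|t|\le1) \tag{10}$$

for all $a,b\in[-1,1]^p$.

**Lemma 4** *Let $a,b$ be independent and uniform on $[-1,1]^p$. For $\omega\in\mathbb R^4\setminus\{0\}$,*

$$\mathbb E_{a,b}\|\hat{\mathcal B}_{a,b}(\omega)\|_1=O\Big(M\min\big\{1,\ r^{1/p}|\omega|^{-p/8}\big\}\Big).$$

*Proof* We have $\int\tau(G(Q,t))\,dt=O(M)$ and

$$\hat{\mathcal B}_{a,b}(\omega)=\mathbb E_Q\,e^{-i\omega\cdot Q(a,b)}\int e^{-i\omega\cdot t}G(Q,t)\,dt.$$

This proves the bound $O(M)$.

For the other bound, fix $\omega$. The polar decomposition gives a Borel family $U_{a,b}\in\mathcal M$ with $\|U_{a,b}\|_\infty\le1$ and $\tau(U_{a,b}\hat{\mathcal B}_{a,b}(\omega))=\|\hat{\mathcal B}_{a,b}(\omega)\|_1$. Put

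$$V(Q):=\mathbb E_{a,b}\,e^{-i\omega\cdot Q(a,b)}U_{a,b}.$$

By Hölder's inequality, and by (4) applied to $G(Q,t)$,

$$\mathbb E_{a,b}\|\hat{\mathcal B}_{a,b}(\omega)\|_1\le\mathbb E_Q\int\|V(Q)\|_p\,\|G(Q,t)\|_{p/(p-1)}\,dt=O(M)\,\mathbb E_Q\|V(Q)\|_p. \tag{11}$$

Since $p$ is even, we can expand $\tau((V^*V)^{p/2})$ using $p$ independent copies $(a_j,b_j)$ of $(a,b)$. Each product of the matrices $U_{a_j,b_j}$ and their adjoints is independent of $Q$ and has trace at most $r$ in modulus. With $Z:=\sum_{j=1}^p(-1)^{j+1}a_jb_j^{\mathsf T}$, we obtain

$$\mathbb E_Q\|V(Q)\|_p^p\le r\,\mathbb E_Z\Big|\mathbb E_Q\exp\Big(i\sum_{l=1}^4\omega_l\operatorname{tr}(Q_l^{\mathsf T}Z)\Big)\Big|=O(r)\,\mathbb E_Z\big(1+|\omega|\,\|Z\|_\infty\big)^{-p^2}.$$

The last step uses the rapid decay of the Fourier transform of a smooth compactly supported density.

The signs in $Z$ can be absorbed into the $a_j$ without changing their distribution. Lemma 6 therefore gives $\mathbb P(\|Z\|_\infty\le\sigma)=O(\sigma^{p^2/8})$, and so

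$$\mathbb E_Z\big(1+|\omega|\,\|Z\|_\infty\big)^{-p^2}=O\Big(\sum_{j\ge0}2^{-jp^2}\big(2^j/|\omega|\big)^{p^2/8}\Big)=O\big(|\omega|^{-p^2/8}\big).$$

Taking $p$-th roots and using (11) finishes the proof. ∎

**Proposition 3** *There are $a,b\in[-1,1]^p$ such that $\mathcal B_{a,b}$ is $C^4$ and*

$$\|\partial^\alpha\mathcal B_{a,b}(t)\|_1=O\big(Mr^{64/p^2}\big)\qquad(t\in\mathbb R^4,\ |\alpha|\le4).$$

*Proof* Let $R:=r^{8/p^2}\ge1$. The minimum in Lemma 4 equals $\min\{1,(R/|\omega|)^{p/8}\}$, and $p/8>8$. Hence

$$\mathbb E_{a,b}\int_{\mathbb R^4}(1+|\omega|)^4\,\|\hat{\mathcal B}_{a,b}(\omega)\|_1\,d\omega=O(MR^8).$$

Choose $(a,b)$ for which the integral is at most its mean, and apply Fourier inversion. ∎

The exponent of $r$ here is of order $1/p^2$, whereas the exponent $\kappa$ gained in Section 4 is of order $\eta/p$. This is why $p$ was taken to be a large multiple of $1/\eta$.

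## 6 Sums of squares

This section shows that $P(s-t)$ has no accurate factorization in which both factors are smooth. All constants in this section are absolute. In particular, they do not depend on the matrix model.

**Proposition 4** *Let $\mathcal A$ and $\mathcal B$ be maps from the unit ball of $\mathbb R^4$ to $\mathcal J_+$, of classes $C^3$ and $C^4$ respectively. Suppose that $L\ge1$ and that, for all $s,t$ in the ball,*

$$\|\partial^\alpha\mathcal A(s)\|_\infty\le1\ \ (|\alpha|\le3),\qquad\|\partial^\alpha\mathcal B(t)\|_1\le L\ \ (|\alpha|\le4),$$

$$|\tau(\mathcal A(s)\mathcal B(t))-P(s-t)|\le\zeta.$$

*Then $\zeta L^4\ge c_*$, where $c_*>0$ is an absolute constant.*

*Proof* The sums of squares of polynomials of degree at most two in four variables form a closed cone, and this cone does not contain $P$. By homogeneity, there is $c_0>0$ such that every member $\Sigma$ of the cone satisfies

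$$\sup_{|s|\le h}|P(s)-\Sigma(s)|\ge c_0h^4\qquad(h>0). \tag{12}$$

Let $\theta\in(0,1/2)$ be a small absolute constant, and put $\lambda:=\theta/L$ and $h:=\theta^2/L$. Suppose that $\zeta\le(\theta h)^4$. For $|s|\le h$, split

$$\mathcal A(s)=\mathcal R(s)+\mathcal N(s),\qquad\mathcal R:=\mathcal A(\lambda I+\mathcal A)^{-1}\mathcal A,\qquad\mathcal N:=\lambda\mathcal A(\lambda I+\mathcal A)^{-1}.$$

Both parts are positive semidefinite, and $\|\mathcal N(s)\|_\infty\le\lambda$.

First, we show that $\mathcal N$ contributes little. Fix $s$ with $|s|\le h$, and let $\varphi(t):=\tau(\mathcal N(s)\mathcal B(t))$. Then

$$0\le\varphi(t)\le P(s-t)+\zeta,$$

and the fourth derivatives of $\varphi$ are bounded by $\lambda L=\theta$. Let $\varphi_3$ be its Taylor polynomial of degree three at $s$, so that $|\varphi(t)-\varphi_3(t)|=O(\theta|t-s|^4)$. On the ball $|t-s|\le\theta h$ it follows that $\varphi_3=O(\theta^4h^4)$. Enlarging a ball by the factor $1/\theta$ increases the maximum modulus of a cubic by a factor $O(\theta^{-3})$. Thus $\varphi_3=O(\theta h^4)$ for $|t-s|\le h$. Taking $t=0$, we get

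$$\tau(\mathcal N(s)\mathcal B(0))=O(\theta h^4). \tag{13}$$

Second, we show that the contribution of $\mathcal R$ is nearly a sum of squares. Define

$$\psi(s):=(\lambda I+\mathcal A(0))^{-1/2}\,\mathcal A(s)\,\mathcal B(0)^{1/2}\in\mathcal M.$$

We have $\|\mathcal A(s)-\mathcal A(0)\|_\infty=O(h)=O(\theta\lambda)$. Hence $(\lambda I+\mathcal A(s))^{-1}$ lies between $1-O(\theta)$ and $1+O(\theta)$ times $(\lambda I+\mathcal A(0))^{-1}$ in the semidefinite order. Consequently,

$$\tau(\mathcal R(s)\mathcal B(0))=(1+O(\theta))\,\|\psi(s)\|_2^2.$$

The left side is at most $P(s)+\zeta=O(h^4)$, so $\|\psi(s)\|_2=O(h^2)$.

The third derivatives of $\psi$ are bounded by $(L/\lambda)^{1/2}$ in the norm $\|\cdot\|_2$. Its Taylor polynomial $\psi_2$ of degree two at the origin therefore satisfies

$$\|\psi(s)-\psi_2(s)\|_2=O\big((L/\lambda)^{1/2}h^3\big)=O(\theta^{3/2}h^2).$$

Combining the last three estimates gives

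$$\tau(\mathcal R(s)\mathcal B(0))=\|\psi_2(s)\|_2^2+O(\theta h^4). \tag{14}$$

Adding (13) and (14), we find $P(s)=\|\psi_2(s)\|_2^2+O(\theta h^4)$ for $|s|\le h$. The norm $\|\cdot\|_2$ is Euclidean, so $\|\psi_2(s)\|_2^2$ is a sum of squares of real polynomials of degree at most two. For small enough $\theta$, this contradicts (12). Therefore $\zeta>(\theta h)^4=\theta^{12}L^{-4}$. ∎

## 7 Complexity

We now combine the three steps, and then derive bounds for polytopes and for iteration counts.

*Proof of Theorem 1* Suppose that $\operatorname{rk}(\mathcal C)\le K^{1-\eta}$. Take $\mathcal A$ from Proposition 2 and $(a,b)$ from Proposition 3. By (10), Proposition 4 applies to the maps $s\mapsto\mathcal A(a,b,s)$ and $\mathcal B_{a,b}$, with

$$\zeta=O(\delta H^8),\qquad L=O\big(H^9K^{64/p^2}\big).$$

By (7), $H^{44}=K^{\kappa/3}$. By (5), $\kappa=\eta/(8p+28)\ge\eta/(9p)$ and $\eta p\ge7000$, so that $256/p^2\le\kappa/3$. Hence

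$$c_*\le\zeta L^4=O\big(\delta H^{44}K^{256/p^2}\big)=O\big(K^{-\kappa/3}\big).$$

This is impossible for large $K$. ∎

**Theorem 2** *For every $\eta\in(0,1)$ and all sufficiently large $K$, there is an explicit rational polytope $\mathcal F$, of dimension $O(\eta^{-40})$ and with at most $K$ facets, such that $\operatorname{rk}(\mathcal F)>K^{1-\eta}$. In particular, its semidefinite extension complexity exceeds $K^{1-\eta}$.*

*Proof* Take the points of Proposition 1(ii), and consider

$$\big\{(g(\xi_k))_{k=1}^K:\ g\in\mathcal P_n\big\}\ \cap\ \Big\{v\in\mathbb R_+^K:\ \sum_kv_k\le K\Big\}.$$

This rational polytope has dimension at most $m$, has at most $K+1$ facets, and satisfies Assumption 2. Theorem 1 applies to it. Now replace $(\eta,K)$ by $(\eta/2,K-1)$, and note that $(K-1)^{1-\eta/2}\ge K^{1-\eta}$ for large $K$. ∎

Semidefinite extension complexity is invariant under polarity [6]. The semidefinite bound therefore also holds with vertices in place of facets.

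A lower bound on the rank is also a lower bound on the number of short primal-dual steps. This observation is due to Nesterov and Todd [17]. We include a Jordan-algebraic proof, which applies to spin factors of any dimension.

**Proposition 5** *Let $\mathcal K$ be a symmetric cone of rank $r$, and let $\beta\in(0,1)$. Consider a sequence of pairs $(x,s)$ of interior points that starts with $x\circ s=\mu^0e$ and ends with $\operatorname{trace}(x\circ s)/r\le\epsilon<\mu^0$. Suppose that each step has length at most $\beta$ in the local norm of $-\ln\det x-\ln\det s$. Then the number of steps is at least*

$$\frac{\sqrt{r/2}\;\ln(\mu^0/\epsilon)}{\ln(1/(1-\beta))}.$$

*Proof* For one step, let $\lambda_1,\dots,\lambda_{2r}$ be the eigenvalues of $\mathcal Q_{x^{-1/2}}\Delta x$ and $\mathcal Q_{s^{-1/2}}\Delta s$, where $\mathcal Q$ is the quadratic representation. The step condition says that $\sum_i\lambda_i^2\le\beta^2$. The step multiplies $\det x\det s$ by

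$$\prod_i(1+\lambda_i)\ge(1-\beta)^{\sum_i|\lambda_i|/\beta}\ge(1-\beta)^{\sqrt{2r}}.$$

At the start, $\det x\det s=(\mu^0)^r$. At the end, the arithmetic-geometric mean inequality for the eigenvalues of $\mathcal Q_{x^{1/2}}s$ gives $\det x\det s\le\epsilon^r$. Taking logarithms gives the bound. ∎

## 8 Examples

In this section we apply Theorem 1 to problems of the form (2). We identify $\mathcal P_n$ with $\mathbb R^m$ through coefficients.

The first example has complete recourse. The first-stage decision is a polynomial payoff $g\in\mathcal P_n$ with $\|g\|\le1$. A state $\xi$ is then drawn uniformly from $[0,1]^n$, and the second stage pays for the shortfall $\max\{-g(\xi),0\}$. Fix any Hilbert space $\mathcal H$ with a unit vector $u$. For a sample $\xi_1,\dots,\xi_K$, let

$$\rho^{(k)}(g):=\min\Big\{\tfrac1{2K}(1,u)\bullet y:\ (0,u)\bullet y=-g(\xi_k),\ y\in\mathcal K_{\mathcal H}\Big\}.$$

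This is an instance of (2) with one cone and one linking equation per scenario. Its recourse function is

$$\rho_K(g)=\frac1K\sum_{k=1}^K\max\{-g(\xi_k),0\}. \tag{15}$$

The extensive formulation of the epigraph of $\rho_K$ over the unit ball has rank $2K+O(m)$.

**Theorem 3** *Fix $\eta\in(0,1)$, let $K$ be sufficiently large, and draw $\xi_1,\dots,\xi_K$ independently. With probability at least $1-2^n/K$, every function $\tilde\rho$ on $\{g:\|g\|\le1\}$ with $|\tilde\rho-\rho_K|\le K^{-2}$ satisfies*

$$\operatorname{rk}(\operatorname{epi}\tilde\rho)>K^{1-\eta}.$$

*On the cone of any formulation of such an epigraph, a short-step primal-dual method in the sense of Proposition 5, with fixed $\beta$, takes $\Omega\big(K^{(1-\eta)/2}\ln(\mu^0/\epsilon)\big)$ iterations.*

*Proof* By Proposition 1(i), Assumption 1 holds with the stated probability. The set

$$\mathcal C:=\Big\{\big(g(\xi_k)+2/K\big)_{k=1}^K:\ \|g\|\le1,\ \tilde\rho(g)\le K^{-2}\Big\}$$

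is an affine image of an affine section of $\operatorname{epi}\tilde\rho$.

If $\tilde\rho(g)\le K^{-2}$, then $\rho_K(g)\le2K^{-2}$, and (15) gives $g(\xi_k)\ge-2/K$ for all $k$. Thus $\mathcal C\subseteq\mathbb R_+^K$. If $g\in\mathcal P_n^+$ and $\|g\|\le1$, then $\rho_K(g)=0$, so $\tilde\rho(g)\le K^{-2}$. Since $2/K\le K^{-\eta}$ for large $K$, Assumption 2 holds. Theorem 1 and Proposition 5 now give the two claims. ∎

The second example is a maximum of distances, the kind of objective that arises in the multi-criteria design problem of [1, Section 8].

**Theorem 4** *For every $\eta\in(0,1)$ and all sufficiently large $K$, there are unit vectors $h_1,\dots,h_K\in\mathbb R^m$ such that*

$$\mathcal D:=\Big\{x\in\mathbb R^m:\ \max_k|x-h_k|\le1\Big\}$$

*satisfies $\operatorname{rk}(\mathcal D)>K^{1-\eta}$. The same bound holds for the epigraph of $\max_k|x-h_k|$.*

*Proof* Take points satisfying Assumption 1. Let $t_k$ be the vector of monomials at $\xi_k$, so that $g(\xi_k)=t_k\cdot g$ and $1\le|t_k|\le\sqrt m$. Put $h_k:=t_k/|t_k|$. Then $x\in\mathcal D$ exactly when $|x|^2\le2h_k\cdot x$ for all $k$.

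Let $\alpha:=K^{-\eta}/(2\sqrt m)$, and consider the linear image

$$\mathcal C:=\big\{(t_k\cdot x/\alpha)_{k=1}^K:\ x\in\mathcal D\big\}\subseteq\mathbb R_+^K.$$

For $g\in\mathcal P_n^+$ with $\|g\|\le1$, the polynomial $x:=\alpha(g+K^{-\eta})$ satisfies

$$|x|^2\le4\alpha^2=2\alpha K^{-\eta}/\sqrt m\le2h_k\cdot x.$$

Hence $x\in\mathcal D$, and $\mathcal C$ satisfies Assumption 2. Theorem 1 gives the bound for $\mathcal D$. The bound for the epigraph follows because $\mathcal D$ is a section of it. ∎

The set $\mathcal D$ is also the first-stage feasible set induced by the second-stage constraints $y=(1,h_k-x)\in\mathcal K_{\mathbb R^m}$. The lower bound therefore occurs even when only the right-hand side in (2) is random.

## 9 Conclusions

The Hilbert space dimension and the number of scenarios behave differently in Jordan-algebraic interior-point methods. The former never enters the rank. For each $\eta$, the latter can force rank greater than $K^{1-\eta}$ in a first-stage dimension that depends only on $\eta$. Thus the exponent $1/2$ of $K$ in the short-step bound of [1] cannot be lowered, uniformly over all fixed dimensions, by reformulating the recourse function over another symmetric cone.

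The result has limits. It concerns formulations of a set or a function, which must serve for all first-stage objectives, and it is not a lower bound for all algorithms. The epigraphs in Section 8 have self-concordant barriers with parameter $O(m)$ [18], and weighted path-following [19] optimizes over the polytopes of Theorem 2 in a number of iterations that is polylogarithmic in $K$. Our theorems show that such gains cannot come from the standard barrier of a symmetric cone formulation. We have made no attempt to optimize the dimension $O(\eta^{-40})$, and the correct exponent in each small dimension is not determined here.

## A Factorization over Jordan-Hilbert algebras

This appendix proves Lemma 1. The duality argument is that of [6], preceded by a reduction to a matrix model.

Take a formulation (3) of rank $r_0$, and choose $y_j\in\mathcal K$ with $(v_j,y_j)\in\mathcal L$. In each spin factor, replace the Hilbert space by a nonzero finite-dimensional subspace that contains the corresponding components of $y_1,\dots,y_J$. This gives a finite-dimensional symmetric cone $\mathcal K'\subseteq\mathcal K$ of rank $r_0$ that contains every $y_j$.

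By the classification of finite-dimensional symmetric cones [20, Chapter V], each factor of $\mathcal K'$ is the preimage of the positive cone of one block under an injective linear map:

- A second-order cone uses a spin block, of rank two.
- A real or complex semidefinite cone of order $\nu$ uses a full block of order $\nu$.
- A quaternionic semidefinite cone of order $\nu$ uses a full block of order $2\nu$.
- The exceptional cone, of rank three, uses a full block of order 27. Indeed, an element lies in the cone of squares exactly when its multiplication operator is positive semidefinite [20, Proposition III.2.2].

Hence there are a matrix model $\mathcal J$ of rank at most $9r_0+1$ and an injective linear map $\iota$ with $\iota^{-1}(\mathcal J_+)=\mathcal K'\times\mathbb R_+$. Put $B_j:=\iota(y_j,1)$. We claim that, for real $\lambda_j$,

$$\sum_j\lambda_jB_j\succeq0\quad\Longrightarrow\quad\sum_j\lambda_jv_j\in\mathbb R_+^K. \tag{16}$$

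The hypothesis gives $\sum_j\lambda_jy_j\in\mathcal K$ and $\sum_j\lambda_j\ge0$. If $\sum_j\lambda_j>0$, then $\sum_j\lambda_jv_j/\sum_j\lambda_j$ lies in $\mathcal C$, and the conclusion follows. If $\sum_j\lambda_j=0$, we increase $\lambda_1$ slightly and pass to the limit.

By (16), for each $k$ the rule $B_j\mapsto(v_j)_k$ defines a linear functional on the span of the $B_j$, and this functional is nonnegative on the positive semidefinite members of the span.

Let $E\in\mathcal J$ be the projection onto the range of $\sum_jB_j$. The Euclidean Jordan algebra $E\mathcal JE$ contains all the $B_j$, and their sum is an interior point of its cone of squares. By the Hahn-Banach theorem, the functional extends to one that is nonnegative on this cone. The cone is self-dual for the inner product $\tau(AB)$, so the extension has the form $B\mapsto\tau(A_kB)$ with $A_k\in\mathcal J_+$. ∎

## B Technical lemmas

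The first lemma is the noncommutative Khintchine inequality for even exponents, which was used in Lemma 3. It is stated in [21] for the usual trace. Applying it to each block and adding with positive weights gives the form below.

**Lemma 5** (Lust-Piquard [21]) *For each integer $q\ge1$ there is a constant $C_q$, depending only on $q$, such that for Hermitian $Z_k\in\mathcal M$ and independent uniform signs $\epsilon_k$,*

$$\mathbb E\,\tau\Big(\Big(\sum_k\epsilon_kZ_k\Big)^{2q}\Big)\le C_q\,\tau\Big(\Big(\sum_kZ_k^2\Big)^q\Big).$$

The second lemma was used in Lemma 4.

**Lemma 6** *Let $p$ be even, and let $X_1,X_2$ be $p\times p$ matrices whose entries are all independent and uniform on $[-1,1]$. Then*

$$\mathbb P\big(\|X_1X_2^{\mathsf T}\|_\infty\le\sigma\big)\le C_p\,\sigma^{p^2/8}\qquad(\sigma>0),$$

*where $C_p$ depends only on $p$.*

*Proof* Suppose that $\|X_1X_2^{\mathsf T}\|_\infty\le\sigma$. Let $\Pi$ be the projection onto the span of the right singular vectors of $X_1$ with singular value greater than $\sqrt\sigma$. Then $\|X_1-X_1\Pi\|_\infty\le\sqrt\sigma$. Also $|X_1v|\ge\sqrt\sigma\,|\Pi v|$ for every $v$, so $\|X_2\Pi\|_\infty\le\sqrt\sigma$. One of $\Pi$ and $I-\Pi$ has rank at most $p/2$. Hence one of $X_1,X_2$, call it $X$, is within $\sqrt\sigma$ of a matrix $X'$ of rank at most $p/2$.

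Among the columns of $X'$, choose a basis of its column space with maximum volume. By Cramer's rule, all other columns are combinations of these with coefficients in $[-1,1]$. Enlarge the chosen index set to a set $T$ of size $p/2$. Each column of $X$ outside $T$ is then within $p\sqrt\sigma$ of the span of the columns of $X$ in $T$.

Fix $X\in\{X_1,X_2\}$ and $T$, and condition on the columns in $T$. Their span has codimension at least $p/2$. Each of the other $p/2$ columns lies this close to it with probability $O(\sigma^{p/4})$, independently of the rest. Multiplying these probabilities, and summing over the choices of $X$ and $T$, proves the lemma. ∎
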